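# Exact Perturbation Bounds for Maximal Quantum Leakage and Its Rényi Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal quantum leakage (MQL) is the member of order $\alpha=\infty$ in the family of maximal $\alpha$-leakages. Zhao, Xiao, and Farokhi showed that if each of $|\mathcal X|$ states in dimension $d$ moves by at most $\delta$ in trace distance, then the exponentiated MQL changes by at most $\delta\min\{|\mathcal X|,d\}$. We determine the exact worst-case change of the exponentiated leakage at every order $\alpha\in(1,\infty]$, for every finite alphabet, finite dimension, and radius. The same closed formula holds for the single-use leakage and for its regularization, the sandwiched Rényi capacity. For MQL itself, we find all attainable pairs of ideal and perturbed leakages under any divergence that obeys data processing and is jointly convex on binary distributions. We also obtain the exact trace-distance bound for symbol-dependent errors. Finally, the earlier fidelity bound turns out to be attained at small radii when $\min\{|\mathcal X|,d\}\ge3$, and the earlier relative-entropy bound is asymptotically attained as the radius vanishes.

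## I. Introduction

A leakage guarantee is computed from a model of a device, whereas an adversary observes the device itself. The guarantee is useful only if it survives the discrepancy between the two, so one needs to know how far a small error can move the leakage.

Maximal leakage [1] is the logarithm of the largest factor by which an observation improves a guess of any function of the data. Farokhi [2] extended it to quantum encodings, and the resulting maximal quantum leakage (MQL) $\mathcal Q$ reduces to minimum-error state discrimination [3]. Maximal $\alpha$-leakage [4] also covers adversaries who report beliefs rather than single guesses. Its quantum version, due to Yang, Yu, and Cheng [5], equals MQL at $\alpha=\infty$. Its rate over many uses of the encoding is the sandwiched Rényi capacity.

Zhao, Xiao, and Farokhi [6] studied the robustness of MQL. Let $m=\min\{|\mathcal X|,d\}$, where $\mathcal X$ is the alphabet and $d$ is the dimension. Their main theorem states that errors of trace distance at most $\delta$ change $2^{\mathcal Q}$ by at most $m\delta$, and they give an example with equality. They deduce bounds in terms of fidelity and relative entropy, which appear loose in their simulations. They leave open the treatment of other leakage measures and of encodings with additional structure.

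Related continuity bounds exist for classical privacy measures [7] and for the Holevo quantity [8]. The sharp bound for quantum conditional entropy is due to Berta et al. [9]. Cheng and Liu [10] extended it to Rényi orders in $[1/2,1)$, following the result of Jabbour and Datta [11] for classical conditioning. Bounds for sandwiched orders above one appear in [12]–[14], and Tan and Tan [15] give bounds in terms of fidelity. Applied to an ensemble, these conditional-entropy bounds depend on $|\mathcal X|$, which can be arbitrarily larger than $d$.

This paper extends the main theorem of [6] to every order $\alpha\in(1,\infty]$, with the optimal right-hand side. Put $\beta=1-1/\alpha$, and let $\mathcal L$ be the single-use or the regularized maximal $\alpha$-leakage. For finite $\alpha$ and $\delta\le1-1/m$, Theorem 1 shows that the largest possible change of $2^{\beta\mathcal L}$ is exactly
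$$
m^{\beta}\Big[1-\big((1-\delta)^\alpha+(m-1)^{1-\alpha}\delta^\alpha\big)^{1/\alpha}\Big].
$$
This tends to $m\delta$ as $\alpha\to\infty$. For finite $\alpha$ and $\delta>0$, it is strictly below the value $m^\beta\delta$ given by a triangle-inequality argument in the style of [13], [14]. A one-sided version of the bound involves neither $|\mathcal X|$ nor $d$. Theorem 2 then strengthens the result of [6] at $\alpha=\infty$. It allows symbol-dependent errors, measured by any divergence that obeys data processing and is jointly convex on binary distributions. For a common tolerance, it identifies every attainable pair of leakages.

The proof of Theorem 1 mixes an optimizer with its own average. This device comes from [9], and our mixture has the same form as the comparison point used in [10] for $\alpha<1$. Both papers rely on an operator domination which, for an ensemble, need not hold with the constant $m$. We replace it by an estimate that holds on average and is controlled by MQL.

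Section II fixes the definitions and proves a variational formula. Section III contains the bounds and the encodings that attain them. Section IV lists the remaining questions.

## II. Preliminaries

### A. Notation

The alphabet $\mathcal X=\{1,\dots,|\mathcal X|\}$ and the dimension $d$ are finite, and $m:=\min\{|\mathcal X|,d\}\ge2$. An *encoding* is a family $\rho=(\rho_x)_{x\in\mathcal X}$ of density operators on $\mathbb C^d$. Maximal leakages depend on the distribution of the data only through its support, which we take to be $\mathcal X$. A POVM is a family of positive semidefinite operators summing to $I$. We write $\log$ for the binary logarithm. Throughout,
$$
\alpha\in(1,\infty],\qquad \beta:=1-1/\alpha\in(0,1].
$$

We use two facts from matrix analysis. The function $t\mapsto t^\beta$ is operator monotone and operator concave on $[0,\infty)$ [16]. For every matrix $C$, the function $\tau\mapsto\operatorname{Tr}(C^\dagger\tau^\beta C)^{1/\beta}$ is concave on positive semidefinite matrices, by Epstein's theorem [17]. Powers are taken before traces.

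### B. Distance Measures

The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, so our $\delta$ corresponds to $\epsilon/2$ in [6, Theorem 1]. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $D(\rho\|\sigma)$ is the quantum relative entropy in bits.

A $[0,\infty]$-valued function $\mathbb D$ on pairs of states is an *admissible divergence* if it vanishes on equal arguments, does not increase under quantum channels, and has a jointly convex binary restriction
$$
\mathbb D_{\rm bin}(s\|t):=\mathbb D\big(\operatorname{diag}(s,1-s)\,\big\|\operatorname{diag}(t,1-t)\big).
$$
The functions $T$, $1-\sqrt F$, and $D$ are admissible.

### C. Maximal Quantum Leakage and Maximal $\alpha$-Leakage

By [2] and [3, Theorem 1],
$$
2^{\mathcal Q_\rho}=\max_{\text{POVM }\{E_x\}}\ \sum_x\operatorname{Tr}(\rho_xE_x).\tag{1}
$$
The trivial POVM and the inequality $\operatorname{Tr}(\rho_xE_x)\le\min\{1,\operatorname{Tr}E_x\}$ give
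$$
1\le2^{\mathcal Q_\rho}\le m.\tag{2}
$$

For a probability distribution $p$ on $\mathcal X$, define
$$
G_\alpha(p,\rho):=\max\Big\{\sum_xp_x\operatorname{Tr}(\rho_xA_x^\beta):\ A_x\ge0,\ \sum_xp_xA_x=I\Big\}.\tag{3}
$$
For finite $\alpha$, define also
$$
\widetilde G_\alpha(p,\rho):=\inf_{\tau>0,\ \operatorname{Tr}\tau=1}\Big(\sum_xp_x\operatorname{Tr}\big(\tau^{-\beta/2}\rho_x\tau^{-\beta/2}\big)^\alpha\Big)^{1/\alpha},\tag{4}
$$
and set $\widetilde G_\infty:=G_\infty$. The two leakages we study are
$$
\mathcal L_\alpha(\rho):=\frac1\beta\log\sup_pG_\alpha(p,\rho),\qquad
\widetilde{\mathcal L}_\alpha(\rho):=\frac1\beta\log\sup_p\widetilde G_\alpha(p,\rho).
$$

The first is the measured Arimoto capacity, written with the POVM $\{p_xA_x\}$ and the input distribution proportional to $p_x^{1/\alpha}$. It is shown in [5] to equal the operationally defined maximal $\alpha$-leakage. The second is the sandwiched Rényi capacity. By [5, Theorem 7], it is the limiting maximal $\alpha$-leakage per symbol of the product encoding. Our proofs use only the displayed definitions. By (1), $\mathcal L_\infty=\widetilde{\mathcal L}_\infty=\mathcal Q$.

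### D. A Variational Formula

For $\sigma>0$ and $A\ge0$, put
$$
H_\sigma(A):=\sigma^{-\beta/2}A^\beta\sigma^{-\beta/2}.
$$
The next lemma brings (4) into the form (3), so that one argument covers both leakages. Part (ii) is a noncommutative version of Arimoto's variational formula (see [18]). The fixed-point equation in its proof is due to Hayashi and Tomamichel [19].

**Lemma 1.** *Let $1<\alpha<\infty$.*

*(i) For each $\sigma>0$ there is a linear map $J_\sigma$ on Hermitian operators such that $J_\sigma(\sigma)=I$ and*
$$
\operatorname{Tr}\big(\tau^{\beta/2}H_\sigma(A)\tau^{\beta/2}\big)^{1/\beta}\le\operatorname{Tr}\big(\tau J_\sigma(A)\big)\qquad\text{for all }A,\tau\ge0.\tag{5}
$$

*(ii) For every distribution $p$ and encoding $\rho$,*
$$
\widetilde G_\alpha(p,\rho)=\max\Big\{\sum_xp_x\operatorname{Tr}\big(\rho_xH_\sigma(A_x)\big):\ A_x\ge0,\ \sigma=\sum_xp_xA_x>0\Big\}.\tag{6}
$$

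*Proof.* (i) Write $H=H_\sigma(A)$, and let $\Phi(\tau)$ be the left side of (5). Then $\Phi(\tau)=\operatorname{Tr}(H^{1/2}\tau^\beta H^{1/2})^{1/\beta}$, which is concave by Epstein's theorem and homogeneous of degree one.

Let $S(Z)$ be the derivative of $\tau\mapsto\tau^{\beta/2}$ at $\sigma$ in the Hermitian direction $Z$. Since $1/\beta>1$, the function $Y\mapsto\operatorname{Tr}|Y|^{1/\beta}$ is continuously differentiable on Hermitian matrices. Its gradient at $Y=\sigma^{\beta/2}H\sigma^{\beta/2}=A^\beta$ is $\beta^{-1}A^{1-\beta}$. Therefore
$$
\begin{aligned}
\Phi'(\sigma)[Z]&=\beta^{-1}\operatorname{Tr}\Big[A^{1-\beta}\big(S(Z)\sigma^{-\beta/2}A^\beta+A^\beta\sigma^{-\beta/2}S(Z)\big)\Big]\\
&=\beta^{-1}\operatorname{Tr}\Big[A\big(S(Z)\sigma^{-\beta/2}+\sigma^{-\beta/2}S(Z)\big)\Big].
\end{aligned}
$$
The last expression is real and bilinear in Hermitian $(A,Z)$. It therefore equals $\operatorname{Tr}(ZJ_\sigma(A))$ for a linear map $J_\sigma$. Concavity and homogeneity give
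$$
\Phi(\tau)\le\Phi(\sigma)+\Phi'(\sigma)[\tau-\sigma]=\Phi'(\sigma)[\tau],
$$
which is (5). If $A=\sigma$, then $\Phi(\tau)=\operatorname{Tr}\tau$, so $J_\sigma(\sigma)=I$.

(ii) We may discard the symbols with $p_x=0$. Take a feasible family $(A_x)$ and a state $\tau>0$. Hölder's inequality with exponents $\alpha$ and $1/\beta$, followed by (5), bounds the objective in (6) by
$$
\Big(\sum_xp_x\operatorname{Tr}(\tau^{-\beta/2}\rho_x\tau^{-\beta/2})^\alpha\Big)^{1/\alpha}\Big(\sum_xp_x\operatorname{Tr}\big(\tau J_\sigma(A_x)\big)\Big)^\beta.
$$
The second factor equals one. Hence the objective is at most $\widetilde G_\alpha(p,\rho)$.

For attainment, suppose first that $\bar\rho=\sum_xp_x\rho_x$ is invertible. With $B=\tau^{-\beta/2}$, problem (4) amounts to minimizing
$$
f(B)=\sum_xp_x\operatorname{Tr}(B\rho_xB)^\alpha\quad\text{subject to}\quad B>0,\ \operatorname{Tr}B^{-2/\beta}=1.
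$$
The feasible set is closed, because its elements satisfy $B\ge I$. By convexity,
$$
f(B)\ge\operatorname{Tr}(B\bar\rho B)^\alpha\ge\lambda_{\min}(\bar\rho)^\alpha\|B\|_\infty^{2\alpha},
$$
so a minimizer $B$ exists.

Put $W_x=(B\rho_xB)^\alpha$, $W=\sum_xp_xW_x$, and $\sigma=B^{-2/\beta}$. The gradient of $f$ at $B$ is $\alpha(B^{-1}W+WB^{-1})$. The Lagrange condition thus reads
$$
B^{-1}W+WB^{-1}=2\mu B^{-1}\sigma
$$
for some real $\mu$. The map $Z\mapsto B^{-1}Z+ZB^{-1}$ is injective, so $W=\mu\sigma$. Taking traces gives $\mu=\widetilde G_\alpha(p,\rho)^\alpha$. The family $A_x=W_x/\mu$ has average $\sigma$, and its objective value is
$$
\mu^{-\beta}\sum_xp_x\operatorname{Tr}\big(W_x^{1/\alpha}W_x^\beta\big)=\mu^{1-\beta}=\widetilde G_\alpha(p,\rho).
$$

If $\bar\rho$ is singular, perform this construction on its support and extend each $A_x$ by the identity on the kernel. The objective value is then the minimum in (4) computed on the support. This is at least $\widetilde G_\alpha(p,\rho)$, as one sees by taking $\tau=(1-t)\sigma\oplus t\pi$ with $\pi$ a full-rank state on the kernel and letting $t\downarrow0$. ∎

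Formula (3) is (6) restricted to $\sigma=I$, and the family $A_x=I$ is always feasible. Consequently,
$$
1\le G_\alpha(p,\rho)\le\widetilde G_\alpha(p,\rho).\tag{7}
$$

### E. Perturbation Setting

We compare two encodings $\rho$ and $\rho'$ on the same alphabet and space, given that $\rho'_x$ is close to $\rho_x$ for each $x$. The quantity to be bounded is the change of the multiplicative gain $2^{\beta\mathcal L}$. At $\alpha=\infty$, this is the quantity $|2^{\mathcal Q_\rho}-2^{\mathcal Q_{\rho'}}|$ of [6].

For real $M>1$ and $\delta\in[0,1]$, put $\bar\delta=\min\{\delta,1-1/M\}$ and
$$
\Omega_\alpha(M,\delta):=\begin{cases}M^\beta\Big[1-\big((1-\bar\delta)^\alpha+(M-1)^{1-\alpha}\bar\delta^{\,\alpha}\big)^{1/\alpha}\Big],&\alpha<\infty,\\[2pt] M\bar\delta,&\alpha=\infty.\end{cases}
$$

## III. Main Results

We begin with trace-distance errors at an arbitrary order. We then fix $\alpha=\infty$ and treat general divergences, including fidelity and relative entropy.

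### A. Trace-Distance Bound at Every Order

**Theorem 1.** *Let $\alpha\in(1,\infty]$ and $\delta\in[0,1]$, and let $\mathcal L$ denote either $\mathcal L_\alpha$ or $\widetilde{\mathcal L}_\alpha$.*

*(a) If $T(\rho_x,\rho'_x)\le\delta$ for all $x$, then*
$$
\big|2^{\beta\mathcal L(\rho)}-2^{\beta\mathcal L(\rho')}\big|\le\Omega_\alpha(m,\delta).\tag{8}
$$
*For all $|\mathcal X|\ge2$, $d\ge2$, $\alpha$, and $\delta$, some pair of commuting encodings attains equality.*

*(b) Suppose that $\rho_x-\rho'_x\le\delta\omega_x$ for all $x$, where $\omega$ is an encoding. Then, for every real $M>1$ with $\log M\ge\max\{\mathcal L(\rho),\mathcal Q_\omega\}$,*
$$
2^{\beta\mathcal L(\rho)}-2^{\beta\mathcal L(\rho')}\le\Omega_\alpha(M,\delta).\tag{9}
$$

*Proof.* We prove (b), deduce (8), and then construct the extremal pair.

Let $G$ be $G_\alpha$ or $\widetilde G_\alpha$, according to the choice of $\mathcal L$. Fix $p$ and put
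$$
r:=G(p,\rho)^{1/\beta}\in[1,M],\qquad K:=2^{\mathcal Q_\omega}\le M.
$$
Let $(A_x)$ be a maximizer for $\rho$ in (3) or (6), respectively, and let $\sigma=\sum_xp_xA_x$. In the case of (3), $\sigma=I$. When $\alpha=\infty$ we use (3) and take $J_I$ to be the identity map, so that (5) still holds.

For $\kappa\in[0,1]$, define
$$
A'_x:=\kappa A_x+(1-\kappa)\sigma,\qquad H'_x:=H_\sigma(A'_x),\qquad g(t):=(\kappa t+1-\kappa)^\beta.
$$
The function $g$ is concave and nondecreasing on $[0,\infty)$. The family $(A'_x)$ has the same average $\sigma$, so it is feasible and
$$
G(p,\rho')\ge\sum_xp_x\operatorname{Tr}(\rho'_xH'_x).\tag{10}
$$
By assumption, $\rho'_x=\rho_x-\delta\omega_x+\nu_x$ with $\nu_x\ge0$ and $\operatorname{Tr}\nu_x=\delta$. We estimate the three resulting terms.

*The term with $\rho_x$.* Put $c=\kappa r+1-\kappa$ and $\lambda=\kappa r/c\in[0,1]$. Then
$$
A'_x=c\big(\lambda A_x/r+(1-\lambda)\sigma\big).
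$$
Operator concavity of $t^\beta$, followed by conjugation with $\sigma^{-\beta/2}$, gives
$$
H'_x\ge c^\beta\big(\lambda r^{-\beta}H_\sigma(A_x)+(1-\lambda)I\big).
$$
Since $\sum_xp_x\operatorname{Tr}(\rho_xH_\sigma(A_x))=r^\beta$, it follows that
$$
\sum_xp_x\operatorname{Tr}(\rho_xH'_x)\ge c^\beta=g(r).\tag{11}
$$

*The term with $\omega_x$.* Inequality (5) implies $J_\sigma(A_x)\ge0$. Moreover, $\sum_xp_xJ_\sigma(A_x)=J_\sigma(\sigma)=I$. Thus $E_x:=p_xJ_\sigma(A_x)$ defines a POVM. For a unit vector $v$, inequality (5) with $\tau=|v\rangle\langle v|$ gives
$$
\langle v|H'_x|v\rangle\le\langle v|J_\sigma(A'_x)|v\rangle^\beta=g\big(\langle v|J_\sigma(A_x)|v\rangle\big).
$$
Average this over a spectral decomposition of $\omega_x$ and then over $x$. Jensen's inequality and (1) yield
$$
\sum_xp_x\operatorname{Tr}(\omega_xH'_x)\le g\Big(\sum_x\operatorname{Tr}(\omega_xE_x)\Big)\le g(K).\tag{12}
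$$

*The term with $\nu_x$.* We have $A'_x\ge(1-\kappa)\sigma$. Operator monotonicity gives $H'_x\ge g(0)I$, and hence
$$
\sum_xp_x\operatorname{Tr}(\nu_xH'_x)\ge\delta g(0).\tag{13}
$$

Combining (10)–(13), we obtain
$$
G(p,\rho)-G(p,\rho')\le r^\beta-g(r)+\delta\big(g(K)-g(0)\big).
$$
For $t>0$ we have $g'(t)\le\beta\kappa^\beta t^{\beta-1}\le\beta t^{\beta-1}$, so $t^\beta-g(t)$ is nondecreasing. We may therefore replace both $r$ and $K$ by $M$:
$$
G(p,\rho)-G(p,\rho')\le M^\beta-(1-\delta)g(M)-\delta g(0).\tag{14}
$$

*Choice of $\kappa$.* If $\delta\ge1-1/M$, take $\kappa=0$. The right side of (14) becomes $M^\beta-1=\Omega_\alpha(M,\delta)$. If $\delta<1-1/M$ and $\alpha=\infty$, take $\kappa=1$, which gives $M\delta$. In the remaining case, put
$$
a=1-\delta,\qquad b=\frac{\delta}{M-1},\qquad N=\big(a^\alpha+(M-1)b^\alpha\big)^{1/\alpha},\qquad\kappa=\frac{a^\alpha-b^\alpha}{N^\alpha}.
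$$
Since $a>b\ge0$, we have $\kappa\in[0,1]$. Furthermore, $1-\kappa=M(b/N)^\alpha$ and $\kappa M+1-\kappa=M(a/N)^\alpha$. Using $\alpha\beta=\alpha-1$, we find
$$
(1-\delta)g(M)+\delta g(0)=M^\beta N^{1-\alpha}\big(a^\alpha+(M-1)b^\alpha\big)=M^\beta N.
$$
In every case, then,
$$
G(p,\rho)\le G(p,\rho')+\Omega_\alpha(M,\delta).\tag{15}
$$
Taking the supremum over $p$ proves (b).

*Proof of (8).* The derivation of (12) is valid for any encoding $\omega$ and does not involve $M$. With $\omega=\rho$ and $\kappa=1$, it gives $\mathcal L(\rho)\le\mathcal Q_\rho\le\log m$. Now let $\omega_x$ be the normalized positive part of $\rho_x-\rho'_x$, or any state if $\rho_x=\rho'_x$. Then $\rho_x-\rho'_x\le\delta\omega_x$, and $\mathcal Q_\omega\le\log m$ by (2). Part (b) applies with $M=m$. Exchanging $\rho$ and $\rho'$ gives (8).

*Attainment.* Let $|1\rangle,\dots,|m\rangle$ be orthonormal, and let $P$ project onto their span. For $s\in[1/m,1]$, define
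$$
\rho^{(s)}_x:=s|x\rangle\langle x|+\frac{1-s}{m-1}\big(P-|x\rangle\langle x|\big)\qquad(x\le m),\tag{16}
$$
and put $\rho^{(s)}_x:=\rho^{(s)}_1$ for $x>m$. Then $T(\rho^{(s)}_x,\rho^{(t)}_x)=|s-t|$. Since $\rho_x^{(s)}\le sP$, the sum in (1) is at most $ms$. A measurement in the given basis attains this value, so
$$
2^{\mathcal Q_{\rho^{(s)}}}=ms.\tag{17}
$$

Take $\rho=\rho^{(1)}$ and $\rho'=\rho^{(1-\bar\delta)}$, where $\bar\delta=\min\{\delta,1-1/m\}$. For $\alpha=\infty$, equality in (8) follows from (17).

For finite $\alpha$, let $p$ be uniform on $\{1,\dots,m\}$, and use $A_x=m|x\rangle\langle x|+I-P$ in (3). This gives $2^{\beta\mathcal L_\alpha(\rho)}\ge m^\beta$. Letting $\tau\to P/m$ in (4), through states that are scalar on $P$ and on $I-P$, gives
$$
2^{\beta\widetilde{\mathcal L}_\alpha(\rho')}\le m^\beta\big((1-\bar\delta)^\alpha+(m-1)^{1-\alpha}\bar\delta^{\,\alpha}\big)^{1/\alpha}.
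$$
By (7), both estimates hold for both leakages. The difference is thus at least $\Omega_\alpha(m,\delta)$. ∎

At $\alpha=\infty$, inequality (8) contains [6, Theorem 1]. Our proof is independent of the one given there, whose last step bounds the trace of a sum of $|\mathcal X|$ projectors by $m$ and is not valid in general.

Since $2^{\beta\mathcal L}\ge1$, the hypothesis of part (a) also gives a bound in bits:
$$
|\mathcal L(\rho)-\mathcal L(\rho')|\le\beta^{-1}\log\big(1+\Omega_\alpha(m,\delta)\big).\tag{18}
$$
As $\alpha\downarrow1$, the right side tends to $h(\bar\delta)+\bar\delta\log(m-1)$, where $h$ is the binary entropy. The choice $\kappa=1$ in (14) gives only $m^\beta\delta$, and for $\delta>0$ the corresponding bound in bits diverges in this limit. Inequality (18) is optimal at $\alpha=\infty$, by Corollary 1 below. We do not claim that it is optimal at finite orders.

The proof gives two further statements. First, (15) holds for each fixed $p$, so the same bound applies to the exponentiated sandwiched Rényi information (4) at any prior. Second, a measurement preserves the relation $\rho_x-\rho'_x\le\delta\omega_x$ and cannot increase MQL. By part (b), inequality (8) therefore also holds for the outcome distributions of any finite POVM, however many outcomes it has.

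### B. General Divergences and Symbol-Dependent Errors

When $m=|\mathcal X|$, the inequality in the next theorem is the familiar Fano-type application of data processing to the event of a correct guess. A fidelity version of that case appears in [20]. The new points are that the normalization can be $d$ when $d<|\mathcal X|$, and that the resulting condition is also sufficient.

**Theorem 2.** *Let $\mathbb D$ be admissible, and suppose that $\mathbb D(\rho_x\|\rho'_x)\le\epsilon_x<\infty$ for all $x$. Let $\Sigma$ be the sum of the $m$ largest $\epsilon_x$. Then*
$$
\mathbb D_{\rm bin}\Big(\frac{2^{\mathcal Q_\rho}}m\,\Big\|\,\frac{2^{\mathcal Q_{\rho'}}}m\Big)\le\frac\Sigma m.\tag{19}
$$
*If all $\epsilon_x$ equal $\epsilon$, the set of attainable pairs $(2^{\mathcal Q_\rho},2^{\mathcal Q_{\rho'}})$ is exactly*
$$
\big\{(ms,mt):\ s,t\in[1/m,1],\ \mathbb D_{\rm bin}(s\|t)\le\epsilon\big\}.\tag{20}
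$$

*Proof.* Write $2^{\mathcal Q_\rho}=ms$ and $2^{\mathcal Q_{\rho'}}=mt$. Exchanging the arguments of $\mathbb D$ preserves admissibility, so we may assume that $s\ge t$.

Let $\{E_x\}$ be optimal for $\rho$ in (1), and put $w_x=\|E_x\|_\infty$. Then $w_x\le\min\{1,\operatorname{Tr}E_x\}$, so $\sum_xw_x\le m$. For $w_x>0$, define
$$
s_x=\operatorname{Tr}(\rho_xE_x)/w_x,\qquad t_x=\operatorname{Tr}(\rho'_xE_x)/w_x.
$$
Data processing under the measurement $\{E_x/w_x,\,I-E_x/w_x\}$ gives $\mathbb D_{\rm bin}(s_x\|t_x)\le\epsilon_x$.

With $t_0=m^{-1}\sum_x\operatorname{Tr}(\rho'_xE_x)$, we have the convex combination
$$
(s,t_0)=\sum_{x:\,w_x>0}\frac{w_x}m\,(s_x,t_x)+\Big(1-\sum_x\frac{w_x}m\Big)(0,0).
$$
Hence
$$
\mathbb D_{\rm bin}(s\|t_0)\le\frac1m\sum_xw_x\epsilon_x\le\frac\Sigma m,
$$
where the last step uses $0\le w_x\le1$ and $\sum_xw_x\le m$. By (1), $t_0\le t\le s$. Thus $(s,t)$ lies on the segment from $(s,t_0)$ to $(s,s)$, and convexity gives (19).

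By (2) and (19), every attainable pair lies in (20). For the converse, use the encodings (16). For $x\le m$, the measurement $\{|x\rangle\langle x|,\,I-|x\rangle\langle x|\}$ maps $\rho_x^{(s)}$ to $\operatorname{diag}(s,1-s)$, and a preparation channel independent of $s$ maps it back. Data processing in both directions gives
$$
\mathbb D(\rho^{(s)}_x\|\rho^{(t)}_x)=\mathbb D_{\rm bin}(s\|t)\qquad\text{for all }x.
$$
Together with (17), this realizes every point of (20). ∎

For the trace distance, the bound is exact for every profile of errors.

**Corollary 1.** *Suppose that $T(\rho_x,\rho'_x)\le\delta_x\le1$, with the symbols labeled so that $\delta_1\ge\delta_2\ge\cdots$. Put $\Delta=\min\{\delta_1+\dots+\delta_m,\ m-1\}$. Then*
$$
|2^{\mathcal Q_\rho}-2^{\mathcal Q_{\rho'}}|\le\Delta,\qquad|\mathcal Q_\rho-\mathcal Q_{\rho'}|\le\log(1+\Delta).
$$
*Both bounds are attained for every choice of $(\delta_x)$.*

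*Proof.* Here $\mathbb D_{\rm bin}(s\|t)=|s-t|$, so the bounds follow from (19) and (2).

For attainment, choose $\eta_x\in[0,\delta_x]$, $x\le m$, with sum $\Delta$. The numbers $q_x=(1-\eta_x)/(m-\Delta)$ form a probability distribution with $q_x\le1-\eta_x$. Let $\pi=\sum_{x\le m}q_x|x\rangle\langle x|$, and choose $\lambda_x\in[0,1]$ with $\lambda_x(1-q_x)=\eta_x$. Set $\rho'_x=\pi$ for all $x$, and
$$
\rho_x=(1-\lambda_x)\pi+\lambda_x|x\rangle\langle x|\quad(x\le m),\qquad\rho_x=\pi\quad(x>m).
$$
Then $T(\rho_x,\rho'_x)=\eta_x$ for $x\le m$, and $2^{\mathcal Q_{\rho'}}=1$. The basis measurement gives $2^{\mathcal Q_\rho}\ge\sum_{x\le m}(q_x+\eta_x)=1+\Delta$. ∎

For example, a single faulty state with error $\delta$ changes $2^{\mathcal Q}$ by at most $\delta$, whereas [6] allows $m\delta$.

### C. Fidelity-Based Bounds

**Corollary 2.** *Let $0\le\epsilon\le1-1/m$, and put $\Gamma=\sqrt{1-\epsilon}+\sqrt{(m-1)\epsilon}$. Over all pairs of encodings with $F(\rho_x,\rho'_x)\ge1-\epsilon$ for every $x$,*
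$$
\max|2^{\mathcal Q_\rho}-2^{\mathcal Q_{\rho'}}|=\begin{cases}m\sqrt\epsilon,&\sqrt\epsilon\le1-2/m,\\ \Gamma^2-1,&\text{otherwise},\end{cases}
$$
*and*
$$
\max|\mathcal Q_\rho-\mathcal Q_{\rho'}|=2\log\Gamma.\tag{21}
$$

*Proof.* Put $\phi=\arcsin\sqrt\epsilon$ and $\theta_m=\arccos(m^{-1/2})$, so that $\phi\le\theta_m<\pi/2$. For $\mathbb D=1-\sqrt F$ and $\theta,\theta'\in[0,\pi/2]$,
$$
\mathbb D_{\rm bin}(\cos^2\theta\,\|\cos^2\theta')=1-\cos(\theta-\theta').
$$
By Theorem 2, the attainable pairs are $(m\cos^2\theta,m\cos^2\theta')$ with $\theta,\theta'\in[0,\theta_m]$ and $|\theta-\theta'|\le\phi$. By symmetry and monotonicity, both maxima occur with $\theta=\theta'-\phi$ and $\theta'\in[\phi,\theta_m]$.

The difference of the two entries is then $m\sin\phi\,\sin(2\theta'-\phi)$. The argument $2\theta'-\phi$ can reach $\pi/2$ exactly when $\sin\phi\le-\cos2\theta_m=1-2/m$. Otherwise the maximum is at $\theta'=\theta_m$, and it equals $m\cos^2(\theta_m-\phi)-1=\Gamma^2-1$.

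The ratio of the two entries is $(\cos\phi+\tan\theta'\sin\phi)^2$. It is largest at $\theta'=\theta_m$, where it equals $\Gamma^2$. ∎

Thus the bound $m\sqrt\epsilon$ of [6, Corollary 1] cannot be lowered when $\sqrt\epsilon\le1-2/m$. In bits, however, it yields only $\log(1+m\sqrt\epsilon)$. By (21), an infidelity of order $1/m$ already keeps the change in leakage bounded, whereas that estimate requires order $1/m^2$.

Letting $\alpha\to\infty$ in [15, Theorem 1] gives the bound $2\phi\sqrt{|\mathcal X|-1}/\ln2$. Formula (21) is strictly smaller for $\epsilon>0$, and it depends on $m$ rather than $|\mathcal X|$.

### D. Relative-Entropy-Based Bounds

**Corollary 3.** *Under the constraint $D(\rho_x\|\rho'_x)\le\epsilon$ for all $x$, the attainable pairs $(2^{\mathcal Q_\rho},2^{\mathcal Q_{\rho'}})$ are exactly the pairs $(ms,mt)$ with $s,t\in[1/m,1]$ and*
$$
s\log\frac st+(1-s)\log\frac{1-s}{1-t}\le\epsilon.
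$$
*As $\epsilon\downarrow0$,*
$$
\max|2^{\mathcal Q_\rho}-2^{\mathcal Q_{\rho'}}|=\big(1-O(\epsilon)\big)\,m\sqrt{\frac{\epsilon\ln2}2}.
$$

*Proof.* The first statement is Theorem 2 with $\mathbb D=D$. Pinsker's inequality gives $|s-t|\le\sqrt{(\epsilon\ln2)/2}$. For $t=1/2$ and $s=1/2+u$, which lie in $[1/m,1]$ when $0\le u\le1/2$, the binary relative entropy is $(2u^2+O(u^4))/\ln2$. Setting this equal to $\epsilon$ gives the matching lower bound. ∎

The constant in [6, Corollary 2] is therefore optimal for every $m\ge2$.

### E. Numerical Illustration

The values below are evaluations of the closed formulas. For $m=3$ and $\delta=0.1$, the table compares the exact worst-case change of $2^{\beta\mathcal L}$ with the triangle-inequality estimate.

| $\alpha$ | $1.01$ | $1.1$ | $2$ | $\infty$ |
|---|---|---|---|---|
| $\Omega_\alpha(m,\delta)$ | 0.0039 | 0.0355 | 0.1684 | 0.3 |
| $m^\beta\delta$ | 0.1011 | 0.1105 | 0.1732 | 0.3 |

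The simulations in [6] use $|\mathcal X|=d=3$. In that setting, the encodings $\rho^{(0.55)}$ and $\rho^{(0.45)}$ have fidelity $0.99$ for each symbol, and their values of $2^{\mathcal Q}$ differ by $0.3$. The fidelity bound of [6] is $0.3$ for this pair, and the relative-entropy bound is $0.3005$. At small radii, the gaps reported there thus describe randomly sampled encodings rather than the worst case.

Finally, take $|\mathcal X|=d=1024$ and infidelity $10^{-4}$. The resulting bounds on $|\mathcal Q_\rho-\mathcal Q_{\rho'}|$ are $3.49$ bits from [6] and $0.92$ bits from [15, Theorem 1]. The exact value (21) is $0.80$ bits.

## IV. Conclusion

For finite alphabets and dimensions, we found the exact trace-distance modulus of continuity of the exponentiated maximal $\alpha$-leakage at every order $\alpha\in(1,\infty]$. It is the same for single-use and regularized leakage, and it depends on the system only through $\min\{|\mathcal X|,d\}$. For MQL, we described all attainable pairs of leakages under any admissible divergence and obtained the exact bound for symbol-dependent trace-distance errors. Two questions are not settled here at finite orders: the optimal bound on the leakage in bits, and the exact bounds under fidelity or relative-entropy constraints.
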